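\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm d}
\newcommand\cB{\mathcal B}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cO{\mathcal O}
\newcommand\cP{\mathcal P}
\newcommand\PHI{{\boldsymbol\Phi}}
\newcommand\hPHI{{\hat{\boldsymbol\Phi}}}
\newcommand\hS{{\hat{\boldsymbol\sigma}}}
\newcommand\TAU{{\boldsymbol\tau}}
\newcommand\dk{d_{k\text{-}\mathrm{SAT}}}
\newcommand\betac{\beta_{\mathrm{cond}}}
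\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of condensation in the regular $k$-SAT model for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the random regular $k$-SAT model with $k$ large and degree at most the satisfiability threshold. A theorem of Bapst and Coja-Oghlan says that its free energy is analytic below an explicit inverse temperature, and is not analytic at that point if the point is finite. The critical value comes from a distributional fixed point problem. We give a short, self-contained proof of this theorem, after correcting the side condition that selects the fixed point. We compute the entropy of a planted assignment by revealing its variables in random order. The spatial mixing that this requires follows from swapping two assignments on a component of the set where they disagree.
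\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
The cavity method of statistical physics describes how the good assignments of a random constraint satisfaction problem rearrange as constraints are added or the temperature drops. One of its predictions is \emph{condensation}~\cite{KMRSZ}. Past a critical point a few clusters of assignments carry nearly all the weight, and the free energy departs from its ``replica symmetric'' value. The method locates this point by means of a fixed point equation for probability distributions.

Bapst and Coja-Oghlan~\cite{BC} confirmed the predicted location in random regular $k$-SAT for large $k$. Their argument is long, and it rests on a separate general theory of the Bethe free energy~\cite{BC2}. The purpose of this paper is to give a short proof from textbook tools.

Let $d$ be even. A \emph{regular $k$-SAT formula}~\cite{Rathi} has $n$ Boolean variables and $m=dn/k$ clauses of length $k$, and each of the $2n$ literals appears exactly $d/2$ times. We write $\PHI$ for a random such formula. For large $k$ its satisfiability threshold $\dk$ is known~\cite{CP} and obeys
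\begin{equation}\label{eq:dsat}
\dk/k=2^k\ln2-\frac{(k+1)\ln2}{2}-\frac12+o_k(1);
\end{equation}
see~\cite[(1.2)]{CW}, where $d$ stands for half of our degree.

For an assignment $\sigma\in\{\pm1\}^n$ let $E_\Phi(\sigma)$ count the clauses of $\Phi$ that $\sigma$ violates. At inverse temperature $\beta>0$ the weight of $\sigma$, the \emph{partition function} and the \emph{free energy} are
\[
w_\Phi(\sigma)=e^{-\beta E_\Phi(\sigma)},\qquad Z_\Phi=\sum_\sigma w_\Phi(\sigma),\qquad
\phi_{d,k}(\beta)=\limsup_{n\to\infty}\frac1n\E[\ln Z_\PHI].
\]
In~\cite{BC} the free energy is defined as a limit. Everything below holds verbatim for the lower limit too, so we never need to know in advance that the limit exists. A point $\beta$ is \emph{smooth} if $\phi_{d,k}$ is real analytic in a neighbourhood of $\beta$. Otherwise a \emph{phase transition} occurs at $\beta$.

\subsection{Results}
We prove the following theorem, in which $\betac(d,k)\in(0,\infty]$ is the explicit number defined in~\eqref{eq:betac} below.

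\begin{theorem}[{\cite[Theorem~1.1]{BC}}]\label{thm:main}
There is $k_0$ such that the following holds for all $k\ge k_0$ and all even $d\le\dk$. Every $\beta\in(0,\betac(d,k))$ is smooth, and if $\betac(d,k)$ is finite, then a phase transition occurs at $\betac(d,k)$.
\end{theorem}

To define the threshold, put $c=1-e^{-\beta}$. Let $q$ be the unique solution in $[0,1]$ of $2q-1=cq^k$, and let $\theta=2q-1$. The replica symmetric free energy is
\begin{equation}\label{eq:F}
\cF(k,d,\beta)=\ln2+\frac dk\ln(1-\theta)-\frac d2\ln(1-\theta^2).
\end{equation}
Given a probability distribution $\pi$ on $[0,1]$, draw independent samples $\eta_{ij}$ from $\pi$ and set
\begin{equation}\label{eq:AB}
u_i=1-c\prod_{j=1}^{k-1}\eta_{ij},\qquad A'=\prod_{i=2}^{d/2}u_i,\qquad A=u_1A',\qquad B=\prod_{i=d/2+1}^{d}u_i,\qquad C=1-c\prod_{j=1}^k\eta_{1j}.
\end{equation}
With $\Lambda(z)=z\ln z$, define a distribution $\cG\pi$ and a number $\cB(\pi)$, the \emph{Bethe free energy}, by
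\begin{equation}\label{eq:GB}
\int f\dd(\cG\pi)=\frac{\E\big[(A'+B)f\big(\frac{A'}{A'+B}\big)\big]}{\E[A'+B]},\qquad
\cB(\pi)=\frac{\E[\Lambda(A+B)]}{\E[A+B]}-\frac{d(k-1)}k\cdot\frac{\E[\Lambda(C)]}{\E[C]}.
\end{equation}
We call $\pi$ \emph{polarised} if its mass lies near $\{0,1\}$ in the sense that
\[
b(\pi):=\int\sqrt{\frac{\eta(1-\eta)}{q(1-q)}}\dd\pi(\eta)\le k^{-2}.
\]
Let $d_-=\dk-k^5$ and $\beta_-=k\ln2-10\ln k$. Most of the work concerns the range
\begin{equation}\label{eq:range}
k\ge k_0,\qquad k2^{k-1}\le d\le k2^k\ln2,\qquad\beta\ge\beta_-,
\end{equation}
which by~\eqref{eq:dsat} includes all degrees $d\in[d_-,\dk]$.

\begin{proposition}\label{prop:fix}
If~\eqref{eq:range} holds, then $\cG$ has exactly one polarised fixed point $\pi^\star$.
\end{proposition}

We write $\cB(k,d,\beta)=\cB(\pi^\star)$ and, with $\inf\emptyset=\infty$, define
\begin{equation}\label{eq:betac}
\betac(d,k)=\begin{cases}\infty&\text{if }d<d_-,\\ \inf\{\beta>\beta_-:\cF(k,d,\beta)<\cB(k,d,\beta)\}&\text{if }d_-\le d\le\dk.\end{cases}
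\end{equation}

\begin{remark}
The objects $\cG$, $\cF$ and $\cB$ are those of~\cite{BC} with the clause messages eliminated, as we check in Section~\ref{sec:compare}. We have changed only the side condition that selects $\pi^\star$. The arXiv version of~\cite{BC} asks for a \emph{skewed} fixed point, meaning that $\pi((0,1-e^{-k\beta/2}))<2^{-0.9k}$. Taken literally this cannot be met, because every fixed point has mean $q\approx1/2$ (Lemma~\ref{lem:mono}). Mass near $0$ must be allowed as well. Being polarised is weaker than both the literal condition and its two-sided version: it holds as soon as $\pi((\eps,1-\eps))\le2^{-0.9k}$ for some $\eps\le k^{-5}$. Thus Proposition~\ref{prop:fix} leaves no other candidate. Moreover, as in~\cite{BC}, we obtain $\pi^\star$ as the limit of Belief Propagation started from the planted boundary condition.
\end{remark}

The proof has two further consequences. The first decides, for each $\beta$ separately, whether the replica symmetric value is correct. The second recovers the fact~\cite[Corollary~1.3]{BC} that the transition does occur below $\dk$.

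\begin{corollary}\label{cor:iff}
Assume~\eqref{eq:range}. If $\cB(k,d,\beta)\le\cF(k,d,\beta)$, then $\phi_{d,k}(\beta)=\cF(k,d,\beta)$. Otherwise $\phi_{d,k}(\beta)<\cF(k,d,\beta)$.
\end{corollary}

\begin{corollary}\label{cor:finite}
If $k\ge k_0$ and $\dk-k/6\le d\le\dk$, then $\betac(d,k)<\infty$.
\end{corollary}

\subsection{Outline and related work}
Like~\cite{BC}, we reduce the theorem to a statement about a planted formula. This reduction is standard~\cite{AC,BCHRV,CKPZ}. The hard part is to compute the weight of the cluster around the planted assignment. In~\cite{BC} this is done through the general theorems of~\cite{BC2}, which require a spatial mixing property, non-reconstruction, in two different planted models. That property is verified by constructing a core of the formula, excluding ``sticky'' sets, and showing that Belief Propagation contracts along all paths of a random tree.

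We use none of these constructions. Three short arguments take their place.
\begin{enumerate}
\item The chain rule writes the entropy of the planted assignment as an integral of single-variable entropies. One differentiation identifies the corresponding integral on the tree with $\cB$.
\item Two assignments can be swapped on any component of their disagreement set without changing the product of their weights. A single union bound shows that, for nearby assignments, few variables lie in large components. Non-reconstruction follows by cancellation.
\item The map $\cG$ is monotone in the convex order. Therefore the fixed point problem reduces to a contraction estimate for the one number $b(\pi)$.
\end{enumerate}
In addition, the only second moment that we need is bounded by an explicit polynomial. No truncation or implicitly defined saddle point is involved.

The ingredients have a history. The integral in (1) is the area theorem of coding theory~\cite{MMU}, and it appears as percolative entropy in the work of Austin and Podder~\cite{AuP}. Differentiating the Bethe free energy along a curve of fixed points is the method of Dembo, Montanari and Sun~\cite{DMS}. The swap in (2) is van den Berg's disagreement argument~\cite{vdB}, and the square root in our union bound is the Bhattacharyya bound for codes~\cite{RU}. Step (3) adapts the degradation method of Abbe, Cornacchia, Gu and Polyanskiy~\cite{ACGP}, who combined it with the same integral to study the stochastic block model. The clause weights in our moment bounds go back to Achlioptas and Peres~\cite{AP}; see~\cite{CW} for the regular model. Our contribution is the combination of these ideas, and especially the form of (2) in Section~\ref{sec:marg}.

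We know of no proof of Theorem~\ref{thm:main} other than that of~\cite{BC}. Later general results give variational formulas, rather than the value at a specified fixed point. They cover condensation in factor graphs of Erd\H os--R\'enyi type~\cite{CKPZ,PP}, condensation with prescribed degrees under a symmetry assumption that $k$-SAT clauses violate~\cite{CHLMPP}, and the free energy of regular factor graphs~\cite{CPe}. At zero temperature and for large $k$, Sly, Sun and Zhang~\cite{SSZ} computed the free energy of regular NAE-SAT, and He, Li and Yang~\cite{HLY} recently located the condensation threshold of $k$-SAT with independent clauses. We do not use any of these results.

\subsection{Notation and preliminaries}
As in~\cite{BC} we work in the configuration model. Each variable has $d/2$ positive and $d/2$ negative \emph{clones}, each clause has $k$ \emph{slots}, and $\PHI$ is a uniformly random bijection between slots and clones. By Lemma~\ref{lem:conc} below, conditioning on an event of probability $\Omega(1)$, such as the absence of repeated variables within clauses, does not affect $\phi_{d,k}$. The \emph{factor graph} joins each clause to its variables.

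We encode `true' by $1$. The \emph{pattern} $y_a(\sigma)\in\{\pm1\}^k$ lists the values of the literals of clause $a$ under $\sigma$. Thus
\[
w_\Phi(\sigma)=\prod_a\psi(y_a(\sigma)),\qquad\text{where }\psi(y)=1-c\one\{y=(-1,\dots,-1)\}.
\]
The \emph{Gibbs measure} of $\Phi$ is $w_\Phi/Z_\Phi$. We write $\sigma^S$ for $\sigma$ with the variables in $S$ flipped and $\dist$ for Hamming distance. The letter $H$ denotes entropy, and for $z\in[0,1]$ we let $H(z)=-\Lambda(z)-\Lambda(1-z)$.

Throughout, $k\ge k_0$ for a large absolute constant $k_0$, and $n$ runs through the integers for which $k$ divides $dn$. The symbols $O_k,o_k$ refer to $k\to\infty$ and are uniform in the other parameters. Asymptotic symbols without a subscript are for fixed $k,d,\beta$. We abbreviate $\cF=\cF(k,d,\beta)$ and $\cB=\cB(k,d,\beta)$.

The function $z\mapsto2z-1-cz^k$ is concave, negative on $[0,1/2]$, and positive at $1/2+2^{-k}$ and at $1$. Hence $q$ is indeed unique, $0<\theta<2^{1-k}$, and
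\begin{equation}\label{eq:q}
q^k=2^{-k}(1+O_k(k2^{-k})),\qquad\theta=cq^k,\qquad\bar u:=1-cq^{k-1}=\frac{1-q}q.
\end{equation}
Since $2-ckq^{k-1}>0$, the implicit function theorem shows that $q$, and with it $\cF$, is analytic in $\beta\in(0,\infty)$.

\section{Outline}\label{sec:outline}

\subsection{Planting an assignment}
The \emph{planted model} is the random pair $(\hPHI,\hS)$ with
\[
\pr[\hPHI=\Phi,\hS=\sigma]=\pr[\PHI=\Phi]\,w_\Phi(\sigma)/\E[Z_\PHI].
\]
So $\hPHI$ is $\PHI$ reweighted by its partition function, and given $\hPHI$ the assignment $\hS$ is a sample from the Gibbs measure. Put
\[
\phi_n=\frac1n\E[\ln Z_\PHI],\qquad\hat\phi_n=\frac1n\E[\ln Z_\hPHI],\qquad p=\frac{e^{-\beta}q^k}{1-\theta}.
\]
The next three lemmas are routine and hold for all $d$ and $\beta$. Their proofs are in Section~\ref{sec:typ}.

\begin{lemma}\label{lem:first}
We have $\E[Z_\PHI]=\Theta(e^{n\cF})$ and $\E[E_\hPHI(\hS)]=pm+o(n)$.
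\end{lemma}

\begin{lemma}\label{lem:conc}
For every $\eps>0$, the events $|\frac1n\ln Z_\PHI-\phi_n|>\eps$ and $|\frac1n\ln Z_\hPHI-\hat\phi_n|>\eps$ have probability $e^{-\Omega(n)}$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
If $\hat\phi_n\to\cF$, then $\phi_n\to\cF$. If $\liminf\hat\phi_n>\cF$, then $\limsup\phi_n<\cF$.
\end{lemma}

It therefore suffices to compute $\hat\phi_n$. Since $\Lambda$ is convex,
\begin{equation}\label{eq:jensen}
n\hat\phi_n=\E[\Lambda(Z_\PHI)]/\E[Z_\PHI]\ge\ln\E[Z_\PHI]=n\cF-O(1).
\end{equation}
A moment computation in Section~\ref{sec:mom} shows that only assignments close to $\hS$ can push $\hat\phi_n$ above $\cF$.

\begin{lemma}\label{lem:far}
Let $d\le k2^k\ln2$, and let $Z_{\mathrm{far}}$ be the sum of $w_\hPHI(\tau)$ over all $\tau$ with $\dist(\tau,\hS)\ge k^{-3}n$. Then $\E[Z_{\mathrm{far}}]=O(n^5e^{n\cF})$. If in addition $d\le k2^k\ln2-k^5$ or $\beta\le\beta_-$, then even $\E[Z_\hPHI]=O(n^5e^{n\cF})$.
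\end{lemma}

The main step towards Theorem~\ref{thm:main} is the following formula.

\begin{proposition}\label{prop:planted}
If~\eqref{eq:range} holds, then $\hat\phi_n\to\max\{\cF,\cB\}$.
\end{proposition}

\subsection{One variable at a time}
Give each variable $x$ an independent uniform time $t_x\in[0,1]$ and let $U_t=\{x:t_x<t\}$. At time $t<1$ we observe $\cO_t=(\hPHI,U_t,\hS|_{U_t})$. Let
\[
h_n(t)=\frac{H(\hS_x\mid\cO_t)}{1-t}\in[0,\ln2].
\]
This is the conditional entropy of $\hS_x$ at time $t$, given that $x$ has not yet been revealed. By symmetry it does not depend on $x$. Applying the chain rule in the order of the times $t_x$ and averaging over these times, we get $H(\hS\mid\hPHI)=n\int_0^1h_n(t)\dd t$. Furthermore, $\ln Z_\Phi$ equals the entropy of the Gibbs measure minus $\beta$ times the mean of $E_\Phi$. So Lemma~\ref{lem:first} yields
\begin{equation}\label{eq:chain}
\hat\phi_n=-\frac dk\beta p+\int_0^1h_n(t)\dd t+o(1).
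\end{equation}

The Bethe free energy satisfies an identity of the same shape. In the notation~\eqref{eq:AB}, let
\[
\pi^\bullet=q\delta_1+(1-q)\delta_0,\qquad\cG_t\pi=t\pi^\bullet+(1-t)\cG\pi,\qquad\pi_{t,\ell}=\cG_t^\ell\pi^\bullet,\qquad
h(\pi)=\frac{\E\big[(A+B)H\big(\frac A{A+B}\big)\big]}{\E[A+B]}.
\]
Since $u_i\ge e^{-\beta}$, both $\cG$ and $h$ are weakly continuous. We prove the next statement in Section~\ref{sec:fix}.

\begin{proposition}\label{prop:area}
Assume~\eqref{eq:range}. For each $t\in[0,1]$ the weak limit $\pi_t=\lim_{\ell\to\infty}\pi_{t,\ell}$ exists, and
\[
\cB=-\frac dk\beta p+\int_0^1h(\pi_t)\dd t.
\]
\end{proposition}

\subsection{Non-reconstruction}
It remains to compare $h_n(t)$ with $h(\pi_t)$. Let $\nabla_\ell x$ be the set of variables at distance at least $2\ell$ from $x$ in the factor graph of $\hPHI$. Once these variables are revealed, we are left with a calculation on a tree, which we carry out in Section~\ref{sec:typ}.

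\begin{lemma}\label{lem:local}
For all $t\in[0,1)$ and $\ell\ge1$ we have $H(\hS_x\mid\cO_t,\hS|_{\nabla_\ell x})\to(1-t)h(\pi_{t,\ell-1})$ as $n\to\infty$.
\end{lemma}

Conditioning reduces entropy. Letting $\ell\to\infty$, we conclude that under~\eqref{eq:range},
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}h_n(t)\ge h(\pi_t).
\end{equation}
In Section~\ref{sec:marg} we show that this bound is tight whenever the vicinity of $\hS$ dominates the Gibbs measure.

\begin{proposition}\label{prop:nonre}
Assume~\eqref{eq:range}. Let $\TAU_0$ be a sample from the Gibbs measure of $\hPHI$, independent of everything else given $\hPHI$. Suppose that $\pr[\dist(\TAU_0,\hS)\ge k^{-3}n]\to0$ along a subsequence of values of $n$. Then along this subsequence $h_n(t)\to h(\pi_t)$ for every $t\in[0,1)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:planted}]
The sequence $\hat\phi_n$ is bounded. Pass to a subsequence along which it converges, say to $L$. By~\eqref{eq:jensen} we have $L\ge\cF$. By~\eqref{eq:chain}, \eqref{eq:lower}, Fatou's lemma and Proposition~\ref{prop:area} we have $L\ge\cB$. So it suffices to show that $L>\cF$ implies $L=\cB$.

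Let $L=\cF+3\eps$ with $\eps>0$. With probability $1-o(1)$ we have $Z_\hPHI\ge e^{n(\cF+2\eps)}$ by Lemma~\ref{lem:conc}, and $Z_{\mathrm{far}}\le e^{n(\cF+\eps)}$ by Lemma~\ref{lem:far} and Markov's inequality. Hence $\E[Z_{\mathrm{far}}/Z_\hPHI]\to0$, which is the hypothesis of Proposition~\ref{prop:nonre}. Dominated convergence in~\eqref{eq:chain} and Proposition~\ref{prop:area} now give $L=\cB$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff} and Theorem~\ref{thm:main}]
The corollary follows from Proposition~\ref{prop:planted} and Lemma~\ref{lem:transfer}.

For the theorem, note that $\dk\le k2^k\ln2$ by~\eqref{eq:dsat}. Let $\beta<\betac(d,k)$. If $d<d_-$ or $\beta\le\beta_-$, then Lemma~\ref{lem:far} and Jensen's inequality give $\hat\phi_n\le\cF+o(1)$, so $\phi_n\to\cF$ by~\eqref{eq:jensen} and Lemma~\ref{lem:transfer}. Otherwise~\eqref{eq:range} holds and $\cB\le\cF$ by~\eqref{eq:betac}, so Corollary~\ref{cor:iff} applies. Thus $\phi_{d,k}$ agrees with the analytic function $\cF(k,d,\cdot\,)$ on $(0,\betac(d,k))$.

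Suppose that $\betac(d,k)$ is finite and smooth. By the identity theorem, the two functions then agree on a neighbourhood of $\betac(d,k)$. But by~\eqref{eq:betac} this neighbourhood contains a point $\beta>\beta_-$ at which $\cB>\cF$. This contradicts Corollary~\ref{cor:iff}.
\end{proof}

\section{The fixed point problem}\label{sec:fix}

\emph{This section contains the proofs of Propositions~\ref{prop:fix} and~\ref{prop:area} and of Corollary~\ref{cor:finite}. We assume~\eqref{eq:range} throughout.}

\subsection{The convex order: proof of Proposition~\ref{prop:fix}}
Let $\cP_q$ be the set of distributions on $[0,1]$ with mean $q$. For $\pi\in\cP_q$ we have $\E[u_i]=\bar u$, so~\eqref{eq:q} gives
\begin{equation}\label{eq:means}
\E[A']=q\,\E[A'+B],\qquad\E[B]=(1-q)\,\E[A'+B],\qquad\E[A+B]=2\bar u^{d/2}=(1-\theta)\,\E[A'+B].
\end{equation}
For $\pi,\pi'\in\cP_q$ write $\pi\preceq\pi'$ if $\int f\dd\pi\le\int f\dd\pi'$ for all continuous convex $f$. The greatest element of $\cP_q$ is $\pi^\bullet$.

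\begin{lemma}\label{lem:mono}
The weak limits $\pi_t=\lim_\ell\pi_{t,\ell}$ exist and lie in $\cP_q$. They satisfy $\cG_t\pi_t=\pi_t$, and $\pi_t\preceq\pi_{t'}$ for $t\le t'$. Every fixed point $\pi$ of $\cG$ lies in $\cP_q$ and satisfies $\pi\preceq\pi_0$.
\end{lemma}

\begin{proof}
If $\pi$ has mean $z$, then $\cG\pi$ has mean $\E[A']/\E[A'+B]=1/(2-cz^{k-1})$. This equals $z$ if and only if $z=q$. So $\cG$ preserves $\cP_q$ and has no fixed point outside $\cP_q$.

If $f$ is convex, then so is its perspective $(z,z')\mapsto(z+z')f(z/(z+z'))$ on $(0,\infty)^2$. The pair $(A',B)$ is affine in each single $\eta_{ij}$. Hence the integrand in the definition~\eqref{eq:GB} of $\cG\pi$ is convex in each $\eta_{ij}$, while the denominator is constant on $\cP_q$. Changing the laws of the $\eta_{ij}$ one at a time shows that $\cG$ preserves $\preceq$, and so does $\cG_t$.

As $\pi^\bullet$ is the greatest element, $\pi_{t,\ell}$ decreases in $\ell$ and increases in $t$. In particular all its moments converge as $\ell\to\infty$. So $\pi_t$ exists, and it is a fixed point of $\cG_t$ by continuity. Finally, if $\cG\pi=\pi$, then $\pi=\cG^\ell\pi\preceq\pi_{0,\ell}$ for all $\ell$.
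\end{proof}

For comparable distributions the single number $b$ controls all smooth test functions. Indeed, the second derivative of $\sqrt{\eta(1-\eta)}$ is $-\frac14(\eta(1-\eta))^{-3/2}$. So if $f\in C^2[0,1]$ satisfies $|f''(\eta)|\le\frac K4(\eta(1-\eta))^{-3/2}$, then both functions $K\sqrt{\eta(1-\eta)}\pm f(\eta)$ are concave. Because $\sqrt{q(1-q)}\le1/2$, it follows that
\begin{equation}\label{eq:key}
\Big|\int f\dd(\pi'-\pi)\Big|\le\frac K2\big(b(\pi)-b(\pi')\big)\qquad\text{whenever }\pi\preceq\pi'.
\end{equation}
The choice $K=\|f''\|_\infty$ is always admissible.

\begin{lemma}\label{lem:contract}
Let $\pi\preceq\pi'$ be in $\cP_q$ and let $\pi$ be polarised. Then $\cG\pi$ is polarised and
$b(\cG\pi)-b(\cG\pi')\le\frac12(b(\pi)-b(\pi'))$.
\end{lemma}

\begin{proof}
Put $s(\pi)=\E[\sqrt{u_1/\bar u}]$. By~\eqref{eq:GB} and~\eqref{eq:means},
\[
b(\cG\pi)=\frac{\E[\sqrt{A'B}]}{\sqrt{\E[A']\E[B]}}=s(\pi)^{d-1}.
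\]
For $0\le z<1$, the function $f(\eta)=\sqrt{1-z\eta}$ satisfies~\eqref{eq:key} with $K=z$. Apply this to each of the $k-1$ arguments of $u_1$ in turn, with $z$ equal to $c$ times the product of the other arguments. Since $\E[z]\le q^{k-2}$, we obtain
\begin{equation}\label{eq:s}
|s(\pi)-s(\pi')|\le\frac{kq^{k-2}}{2\sqrt{\bar u}}\big(b(\pi)-b(\pi')\big)\le3k2^{-k}\big(b(\pi)-b(\pi')\big).
\end{equation}
As $\beta\ge\beta_-$, we have
\[
s(\pi^\bullet)=\frac{1-(1-e^{-\beta/2})q^{k-1}}{\sqrt{1-cq^{k-1}}}=1-(1+o_k(1))2^{-k}.
\]
Now use~\eqref{eq:s} to compare $\pi$ with $\pi^\bullet$. Since $b(\pi)\le k^{-2}$, this gives $s(\pi)\le1-0.9\cdot2^{-k}$, whence $s(\pi)^{d-2}\le e^{-k/3}$. In particular $\cG\pi$ is polarised. The same bounds hold for $\pi'$, because $b(\pi')\le b(\pi)$. By the mean value theorem and~\eqref{eq:s},
\[
b(\cG\pi)-b(\cG\pi')\le de^{-k/3}\cdot3k2^{-k}\big(b(\pi)-b(\pi')\big)\le3k^2e^{-k/3}\big(b(\pi)-b(\pi')\big).\qedhere
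\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
We have $b(\pi^\bullet)=0$ and $b(\cG_t\pi)=(1-t)b(\cG\pi)$. So by Lemma~\ref{lem:contract} all $\pi_{t,\ell}$, and hence all $\pi_t$, are polarised. In particular $\pi^\star:=\pi_0$ is a polarised fixed point of $\cG$. If $\pi$ is another one, then $\pi\preceq\pi_0$ by Lemma~\ref{lem:mono}, and Lemma~\ref{lem:contract} forces $b(\pi)=b(\pi_0)$. By~\eqref{eq:key} the two distributions have the same moments, so they coincide.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:area}}
Let $t<t'$ and $\Delta=\pi_{t'}-\pi_t$. By Lemmas~\ref{lem:mono} and~\ref{lem:contract},
\[
b(\pi_t)-b(\pi_{t'})=(1-t)b(\cG\pi_t)-(1-t')b(\cG\pi_{t'})\le t'-t+\tfrac12\big(b(\pi_t)-b(\pi_{t'})\big).
\]
Thus~\eqref{eq:key} yields
\begin{equation}\label{eq:lip}
\Big|\int f\dd\Delta\Big|\le(t'-t)\|f''\|_\infty\qquad\text{for all }f\in C^2[0,1].
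\end{equation}
In particular $t\mapsto\pi_t$ is weakly continuous.

Let $\cB_t(\pi)=\cB(\pi)-th(\pi)$. Since $(A+B)H(\frac A{A+B})=\Lambda(A+B)-\Lambda(A)-\Lambda(B)$, for $\pi\in\cP_q$ we have
\[
\cB_t(\pi)=\E[V_t]-\frac{d(k-1)}k\E[R],\qquad V_t=\frac{(1-t)\Lambda(A+B)+t\Lambda(A)+t\Lambda(B)}{2\bar u^{d/2}},\qquad R=\frac{\Lambda(C)}{1-\theta}.
\]
We claim that $\pi_t$ is a stationary point of $\cB_t$, in the sense that uniformly in $t<t'$,
\begin{equation}\label{eq:stat}
\cB_t(\pi_{t'})-\cB_t(\pi_t)=O((t'-t)^2).
\end{equation}

To see this, substitute $\pi_{t'}=\pi_t+\Delta$ for the law of each $\eta_{ij}$ and expand. Because $u_i,C\ge e^{-\beta}$, the functions $V_t$ and $R$ are smooth on the closed cube. So a term that contains $\Delta$ in two or more coordinates is $O((t'-t)^2)$: apply~\eqref{eq:lip} in two of them, and in the others use that $\Delta$ has total variation at most $2$. Next, $V_t$ depends on $d(k-1)$ coordinates and $R$ on $k$ coordinates, and in each case all coordinates play the same role. Hence the terms with a single $\Delta$ add up to
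\[
d(k-1)\int\E[V_t-R\mid\eta_{11}=\eta]\dd\Delta(\eta),
\]
where all other coordinates have law $\pi_t$. Now $\Delta$ annihilates affine functions and $u_1$ is affine in $\eta_{11}$. So it suffices to show that $\E[V_t-R\mid u_1=u]$ is affine in $u$.

Write $\equiv$ for equality up to an affine function of $u$, and let $\eta'=A'/(A'+B)$. The identity $\Lambda(zz')=z\Lambda(z')+z'\Lambda(z)$ gives
\[
\Lambda(uA'+B)\equiv(A'+B)\Lambda(1-\eta'+\eta'u),\qquad\Lambda(uA')\equiv A'\Lambda(u).
\]
Therefore, by~\eqref{eq:GB} and~\eqref{eq:means},
\[
(1-\theta)\E[V_t\mid u_1=u]\equiv(1-t)\int\Lambda(1-\eta+\eta u)\dd(\cG\pi_t)(\eta)+tq\Lambda(u)=\int\Lambda(1-\eta+\eta u)\dd(\cG_t\pi_t)(\eta).
\]
As $\cG_t\pi_t=\pi_t$ and $C=1-\eta_{1k}+\eta_{1k}u_1$, the right side is $(1-\theta)\E[R\mid u_1=u]$. This proves~\eqref{eq:stat}.

From~\eqref{eq:stat} we get $\cB_{t'}(\pi_{t'})-\cB_t(\pi_t)=-(t'-t)h(\pi_{t'})+O((t'-t)^2)$. Summing over finer and finer partitions of $[0,1]$, and using $\pi_0=\pi^\star$ and $\pi_1=\pi^\bullet$, we find
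\[
\cB(\pi^\star)=\cB_1(\pi^\bullet)+\int_0^1h(\pi_t)\dd t.
\]
Under $\pi^\bullet$ we have $\E[R]=-\beta p$ and $\E[V_1]=\frac d2\E[\Lambda(u_1)]/\bar u=-\frac d2\beta e^{-\beta}q^{k-1}/\bar u=-d\beta p$. Hence $\cB_1(\pi^\bullet)=-\frac dk\beta p$, as required.\qed

\subsection{The formulas of Bapst and Coja-Oghlan}\label{sec:compare}
In~\cite{BC} the operator is a composition of two maps. The first produces the clause message $\hat\nu_i=u_i/(1+u_i)$, with the law of $u_i$ tilted by $1+u_i$. The second combines $d-1$ such messages into $A'/(A'+B)$, with a further tilt by $(A'+B)/\prod_{i\ge2}(1+u_i)$. The tilts multiply to $A'+B$, so the composition is $\cG$.

The two free energies are defined in~\cite{BC} as
\begin{equation}\label{eq:three}
\ln\E[z_1]+\frac dk\ln\E[z_2]-d\ln\E[z_3]\qquad\text{and}\qquad
\frac{\E[\Lambda(z_1)]}{\E[z_1]}+\frac dk\frac{\E[\Lambda(z_2)]}{\E[z_2]}-d\frac{\E[\Lambda(z_3)]}{\E[z_3]},
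\end{equation}
evaluated at the fixed point. In our notation $z_1=(A+B)/\prod_{i\le d}(1+u_i)$, $z_2=C$ and $z_3=C/(1+u_1)$, where the law is tilted by the denominator in each case. Since $1+\bar u=1/q$, the three means are $2(q(1-q))^{d/2}$, $1-\theta$ and $2q(1-q)$. As $4q(1-q)=1-\theta^2$, the first expression in~\eqref{eq:three} is~\eqref{eq:F}.

For the second expression, observe that without any tilt
\[
\frac{\E[A+B\mid u_i]}{\E[A+B]}=\frac{1+u_i/\bar u}2,\qquad\frac{\E[C\mid u_1]}{\E[C]}=\frac{1+u_1/\bar u}2.
\]
Let $I=\frac12\E[(1+u_1/\bar u)\ln(1+u_1)]$. Then the quotients for $z_1$ and $z_3$ equal $\E[\Lambda(A+B)]/\E[A+B]-dI$ and $\E[\Lambda(C)]/\E[C]-I$. The terms $I$ cancel, and what remains is $\cB(\pi^\star)$.

\subsection{Proof of Corollary~\ref{cor:finite}}
Take $\beta=3k$ and write $d/k=2^k\ln2-\frac{k+1}2\ln2-z$. By~\eqref{eq:dsat} we have $0\le z\le2/3+o_k(1)$. From $\theta=c2^{-k}(1+\theta)^k$ we get $\theta=2^{-k}+k4^{-k}+O_k(k^28^{-k})$, and thus
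\[
\cF=\ln2-\frac dk\Big(2^{-k}+\frac{k+1}24^{-k}+O_k(k^28^{-k})\Big)=(z+o_k(1))2^{-k}.
\]
Since $H$ is concave, the perspective argument from Lemma~\ref{lem:mono} shows that $h(\pi_t)\ge h(\pi^\bullet)$. The event $u_1=\dots=u_d=1$ alone gives
\[
h(\pi^\bullet)\ge(1-q^{k-1})^d\,\bar u^{-d/2}\ln2=(\ln2+o_k(1))2^{-k}.
\]
As $\frac dk\beta p=o_k(2^{-k})$ and $\ln2>2/3$, Proposition~\ref{prop:area} implies $\cB>\cF$. Hence $\betac(d,k)\le3k$.\qed

\section{Marginal analysis}\label{sec:marg}

\emph{Here we prove Proposition~\ref{prop:nonre}. We assume~\eqref{eq:range} and fix $t\in[0,1)$.}

\subsection{Swapping two assignments}
Let $\sigma,\tau$ be assignments of a formula $\Phi$, and let $D$ be the set of variables on which they disagree. Call a clause \emph{active} if none of its literals is true under both $\sigma$ and $\tau$. Join two variables of $D$ if they occur in a common active clause. The connected components of this graph on $D$ are the \emph{components of $(\sigma,\tau)$}.

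\begin{lemma}\label{lem:swap}
If $S$ is a union of components of $(\sigma,\tau)$, then $(\sigma^S,\tau^S)$ has the same components as $(\sigma,\tau)$, and
\[
w_\Phi(\sigma^S)w_\Phi(\tau^S)=w_\Phi(\sigma)w_\Phi(\tau).
\]
\end{lemma}

\begin{proof}
Flipping $S\subset D$ in both assignments changes neither $D$ nor the set of literals that are true under both. So the active clauses and the components stay the same. An inactive clause is satisfied by all four assignments. In an active clause $a$, either all or none of the variables from $D$ belong to $S$. Accordingly, the patterns $y_a(\sigma)$ and $y_a(\tau)$ are either exchanged or left alone.
\end{proof}

\subsection{Large components are rare}
Let $\mu$ be the conditional law of $\hS$ given $\cO_t$. It is the Gibbs measure of $\hPHI$ conditioned on the observed values on $U_t$. Draw a second sample $\TAU$ from $\mu$, independent of $\hS$ given $\cO_t$. Let $S_\ell$ be the union of those components of $(\hS,\TAU)$ that have more than $\ell$ variables.

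We will bound $|S_\ell|$ by a union bound, in which connectivity is enforced by an exponential weight. For patterns $y,y'$ let $\gamma(y,y')=0$ if $y_j=y'_j=1$ for some $j$, and $\gamma(y,y')=\max\{\dist(y,y')-1,0\}$ otherwise. For a set $S$ of variables put $\Gamma_S=\sum_a\gamma(y_a(\hS),y_a(\hS^S))$, the sum being over the clauses of $\hPHI$. The following estimate is proved in Section~\ref{sec:mom}.

\begin{lemma}\label{lem:sqrt}
Let $S$ be a fixed set of $\alpha n$ variables with $0<\alpha\le k^{-2}$, and let $\lambda=1/(k^2\alpha)\ge1$. Then, uniformly in $S$,
\[
\E\bigg[\lambda^{\Gamma_S}\sqrt{w_\hPHI(\hS^S)/w_\hPHI(\hS)}\bigg]\le O(n^4)\,e^{-k\alpha n/3}.
\]
\end{lemma}

\begin{lemma}\label{lem:peierls}
For every $\ell\ge1$ we have $\pr[2^{-\ell}n\le|S_\ell|\le k^{-2}n]\to0$.
\end{lemma}

\begin{proof}
Fix a set $S$ of size $\alpha n$ with $2^{-\ell}\le\alpha\le k^{-2}$, and condition on $\hPHI$, $\hS$ and $U_t$. Consider a possible value $\tau$ of $\TAU$ for which $S_\ell=S$. Then $S$ avoids $U_t$, so Lemma~\ref{lem:swap} gives $\mu(\tau)=Q\mu(\tau^S)$ with $Q=w_\hPHI(\hS^S)/w_\hPHI(\hS)$. Summing over all such $\tau$, we see that the conditional probability of $S_\ell=S$ is at most $\min\{1,Q\}\le\sqrt Q$.

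Moreover, if such a $\tau$ exists, then $\Gamma_S\ge(1-1/\ell)|S|$. Indeed, the active clauses that meet $S$ merge its variables into at most $|S|/\ell$ components. Each of these clauses $a$ has $y_a(\tau)=y_a(\hS^S)$, and so reduces the number of components by at most $\gamma(y_a(\hS),y_a(\hS^S))$.

Consequently $\pr[S_\ell=S]\le\lambda^{-(1-1/\ell)\alpha n}\,\E[\lambda^{\Gamma_S}\sqrt Q]$. There are at most $(e/\alpha)^{\alpha n}$ choices of $S$. Since $\alpha^{-1/\ell}\le2$, Lemma~\ref{lem:sqrt} yields
\[
\pr[|S_\ell|=\alpha n]\le O(n^4)\Big(\frac e\alpha(k^2\alpha)^{1-1/\ell}e^{-k/3}\Big)^{\alpha n}\le O(n^4)\big(2ek^2e^{-k/3}\big)^{\alpha n}\le O(n^4)2^{-\alpha n}.
\]
Now sum over the at most $n$ values of $\alpha\in[2^{-\ell},k^{-2}]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonre}}
All limits in $n$ are taken along the given subsequence. The pairs $(\hPHI,\hS)$ and $(\hPHI,\TAU)$ have the same law. So with probability $1-o(1)$ both $\hS$ and $\TAU$ lie within distance $k^{-3}n$ of $\TAU_0$, and then $|S_\ell|\le\dist(\hS,\TAU)\le k^{-2}n$. By Lemma~\ref{lem:peierls} and the symmetry among the variables,
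\begin{equation}\label{eq:small}
\pr[x\in S_\ell]=\E|S_\ell|/n\le2^{-\ell}+o(1).
\end{equation}

Condition on $\cO_t$. For $\sigma$ in the support of $\mu$, let $M(\sigma)$ be the $\mu$-probability that $x$ is true, given that the variables in $\nabla_\ell x$ take the same values as in $\sigma$. Let $\bar M=\mu(\sigma_x=1)$ be its mean. Since $M$ is a conditional expectation of $\one\{\sigma_x=1\}$,
\[
\Var_\mu(M)=\Cov_\mu(\one\{\sigma_x=1\},M)=\frac14\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)(\sigma_x-\tau_x)(M(\sigma)-M(\tau)).
\]
Pairs with $\sigma_x=\tau_x$ contribute nothing. Consider the pairs in which $x$ belongs to a component $S$ of at most $\ell$ variables. Such an $S$ avoids both $U_t$ and $\nabla_\ell x$. By Lemma~\ref{lem:swap}, the map $(\sigma,\tau)\mapsto(\sigma^S,\tau^S)$ is an involution on these pairs that preserves $\mu(\sigma)\mu(\tau)$. It also preserves $M(\sigma)$ and $M(\tau)$, and it reverses the sign of $\sigma_x-\tau_x$. So these pairs cancel, and~\eqref{eq:small} gives
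\[
\E[(M(\hS)-\bar M)^2]\le\pr[x\in S_\ell]\le2^{-\ell}+o(1).
\]
Now $\E[H(\bar M)]=(1-t)h_n(t)$, while $\E[H(M(\hS))]\to(1-t)h(\pi_{t,\ell-1})$ by Lemma~\ref{lem:local}. As $H$ is uniformly continuous on $[0,1]$, the assertion follows by letting first $n\to\infty$ and then $\ell\to\infty$.\qed

\section{Typical properties of the planted formula}\label{sec:typ}

\emph{We now supply the proofs of Lemmas~\ref{lem:first}, \ref{lem:conc}, \ref{lem:transfer} and~\ref{lem:local}. There is no restriction on $d$ or $\beta$ in this section.}

\subsection{Clause patterns}
We tilt the clause weight so that true and false literals become equally likely. Using $\theta=cq^k$, define
\begin{equation}\label{eq:chi}
\chi(y)=\frac{\psi(y)\prod_j(1-\theta y_j)}{1-\theta}=\frac{\prod_j(1-\theta y_j)-\theta\prod_j(1-y_j)}{1-\theta},\qquad\rho(y)=2^{-k}\chi(y).
\end{equation}
As a multilinear polynomial, $\chi$ has constant term $1$ and no linear terms. So $\rho$ is a probability distribution on $\{\pm1\}^k$ with uniform marginals. It is invariant under permutations of the coordinates, and $\rho(-1,\dots,-1)=p$. Every assignment makes exactly $dn/2$ clones true. Therefore, by~\eqref{eq:F},
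\begin{equation}\label{eq:tilt}
w_\Phi(\sigma)=2^{-n}e^{n\cF}\prod_a\chi(y_a(\sigma))\qquad\text{for all }\Phi,\sigma.
\end{equation}

Call an array $Y\in(\{\pm1\}^k)^m$ \emph{balanced} if its entries sum to zero, and let $\rho_Y$ be the empirical distribution of its $m$ rows. For a fixed $\sigma$, the patterns of $\PHI$ form a uniformly random balanced array. So by~\eqref{eq:tilt} the planted model can be generated as follows.
\begin{description}
\item[PM1] Choose $\hS$ uniformly. Independently, choose $Y$ from $\rho^{\otimes m}$ conditioned on being balanced.
\item[PM2] For each $s=\pm1$, match the slots where $Y$ equals $s$ uniformly at random to the clones with value $s$ under $\hS$.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
By~\eqref{eq:tilt},
\[
\E[Z_\PHI]=e^{n\cF}\cdot\frac{\rho^{\otimes m}(\text{balanced})}{2^{-dn}\binom{dn}{dn/2}}.
\]
Under $\rho$ the number of true entries has mean $k/2$ and support $\{0,\dots,k\}$. So the numerator is $\Theta(n^{-1/2})$ by the local limit theorem, and so is the denominator. This proves the first claim. Together with the Chernoff bound, it also shows that in PM1
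\begin{equation}\label{eq:emp}
\pr[\|\rho_Y-\rho\|_1>\eps]\le e^{-\Omega(n)}\qquad\text{for every }\eps>0.
\end{equation}
The second claim follows because $E_\hPHI(\hS)=m\rho_Y(-1,\dots,-1)$.
\end{proof}

\subsection{Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Exchanging the clones in two slots changes $\ln Z_\Phi$ by at most $2\beta$. So the claim for $\PHI$ follows from Azuma's inequality, applied to the martingale that exposes the bijection slot by slot.

The same argument applied to PM2 shows that $\ln Z_\hPHI$ is within $\eps n$ of $f(Y)=\E[\ln Z_\hPHI\mid\hS,Y]$ with probability $1-e^{-\Omega(n)}$. By symmetry $f$ depends neither on $\hS$ nor on the order of the rows of $Y$. Exchanging two entries of $Y$ changes $f$ by at most $2\beta$. After reordering rows, two balanced arrays $Y,Y'$ differ in at most $dn\|\rho_Y-\rho_{Y'}\|_1$ entries, and half as many exchanges turn one into the other. Thus $|f(Y)-f(Y')|\le\beta dn\|\rho_Y-\rho_{Y'}\|_1$. Since $|\ln Z_\Phi|=O(n)$, the claim for $\hPHI$ follows from~\eqref{eq:emp}.
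\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By Lemma~\ref{lem:first}, every set $\cE$ of formulas satisfies
\begin{equation}\label{eq:change}
\E[Z_\PHI\one\{\PHI\in\cE\}]=\Theta(e^{n\cF})\,\pr[\hPHI\in\cE].
\end{equation}
Suppose that $\hat\phi_n\to\cF$. By Lemma~\ref{lem:conc} there is a sequence $\eps_n\to0$ such that $\cE=\{\Phi:|\frac1n\ln Z_\Phi-\cF|\le\eps_n\}$ has $\pr[\hPHI\in\cE]\to1$. Then~\eqref{eq:change} gives $\pr[\PHI\in\cE]\ge e^{-o(n)}$. By Lemma~\ref{lem:conc} this forces $\phi_n\to\cF$.

Suppose instead that $\liminf\hat\phi_n>\cF+\eps$ for some $\eps>0$, and let $\cE=\{\Phi:Z_\Phi\le e^{n(\cF+\eps)}\}$. By Lemma~\ref{lem:conc}, the right side of~\eqref{eq:change} is $O(e^{n(\cF-2\zeta)})$ for some $\zeta>0$. Markov's inequality shows that with probability $1-o(1)$ we have both $\PHI\in\cE$ and $Z_\PHI\one\{\PHI\in\cE\}\le e^{n(\cF-\zeta)}$. As $Z_\PHI\le2^n$ always holds, $\limsup\phi_n\le\cF-\zeta$.
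\end{proof}

\subsection{The local structure: proof of Lemma~\ref{lem:local}}
Let $T$ be the following formula, whose factor graph is a tree of depth $2\ell$ rooted at a variable. Every clause has length $k$, and every variable at depth less than $2\ell$ has $d/2$ occurrences of each sign. Every variable other than the root occurs positively in its parent clause.

Expose the matching in PM2 breadth first from $x$, up to depth $2\ell$. This takes a bounded number of steps, so with probability $1-o(1)$ no variable or clause is met twice. After negating some variables, we then see a copy of $T$. A clone with value $s$ is matched to a uniformly random free slot with value $s$. By~\eqref{eq:emp} and the symmetry of $\rho$, the other $k-1$ slots of that clause carry the values $y'$ with probability $2\rho(s,y')+o(1)$. Hence the assignment $\xi$ that $\hS$ induces on $T$ has the limiting law
\begin{equation}\label{eq:nu}
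\nu(\xi)\ \propto\ \prod_{a}\rho(y_a(\xi))\ \propto\ \prod_{a}\psi(y_a(\xi))\prod_{v\text{ leaf}}\frac{1-\theta\xi_v}2.
\end{equation}
The second step holds because the factors $1-\theta y_j$ that belong to an inner variable multiply to $(1-\theta^2)^{d/2}$.

An \emph{observation} of $T$ reveals all leaves, and each inner variable independently with probability $t$. Given an observation, the hidden variables have law proportional to $\prod_a\psi(y_a(\xi))$. This is true both under $\nu$ and under the Gibbs measure of $\hPHI$ conditioned on $\cO_t$ and $\hS|_{\nabla_\ell x}$. So the entropy in the lemma converges to the conditional entropy of the root of $T$ under $\nu$, given the observation.

To compute this, consider the subtree below a variable $v$ at depth $2(\ell-r)$, where $0\le r<\ell$, and an observation $o$ of this subtree. Weight the assignments of the subtree as on the right of~\eqref{eq:nu}. Let $W(o)$ be the total weight of those consistent with $o$, times the probability of the set of variables that $o$ reveals. Let $\eta(o)$ be the fraction of this weight that has $\xi_v=-1$. We claim that if $o$ is drawn with probability proportional to $W(o)$, then $\eta(o)$ has law $\pi_{t,r}$.

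For $r=0$ this holds because $(1+\theta)/2=q$. For $r>0$, fix the observations $o_{ij}$ of the subtrees two levels below $v$, and put $\eta_{ij}=\eta(o_{ij})$. Sum over the assignments of these subtrees. Apart from the common factor $\prod_{i,j}W(o_{ij})$, a child clause of $v$ contributes $1$ if $v$ satisfies it and $u_i$ if not. Since $v$ occurs positively in $d/2-1$ child clauses and negatively in $d/2$, the values $\xi_v=-1$ and $\xi_v=1$ receive the weights
\[
A'\prod_{i,j}W(o_{ij})\qquad\text{and}\qquad B\prod_{i,j}W(o_{ij}).
\]
By induction, under the weights $\prod_{i,j}W(o_{ij})$ the $\eta_{ij}$ are independent with law $\pi_{t,r-1}$. So if $v$ is hidden, then $\eta(o)=A'/(A'+B)$ has law $\cG\pi_{t,r-1}$. If $v$ is revealed, then $\eta(o)$ equals $1$ with probability $\E[A']/\E[A'+B]=q$ and $0$ otherwise. The mixture is $\cG_t\pi_{t,r-1}$, as claimed.

At the root the same computation applies with $A$ in place of $A'$ and with $\eta_{ij}$ of law $\pi_{t,\ell-1}$. The root is hidden with probability $1-t$, so its conditional entropy is $(1-t)h(\pi_{t,\ell-1})$.\qed

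\section{Moment computations}\label{sec:mom}

\emph{It remains to prove Lemmas~\ref{lem:far} and~\ref{lem:sqrt}. Both come from one inequality.}

\subsection{Pairs of assignments}
Write $\E_\alpha$ for the expectation over a uniform pattern $y\in\{\pm1\}^k$ and a pattern $y'$ obtained by flipping each entry of $y$ independently with probability $\alpha$. If $\dist(\sigma,\tau)=\alpha n$ and $f\ge0$, then in the formula $\PHI$,
\begin{equation}\label{eq:pair}
\E\prod_af(y_a(\sigma),y_a(\tau))\le(dn+1)^4\big(\E_\alpha f(y,y')\big)^m.
\end{equation}
Indeed, by regularity, the pairs of values that $\sigma$ and $\tau$ give to the $dn$ clones have empirical distribution exactly equal to the law of $(y_1,y_1')$. The formula $\PHI$ arranges these pairs uniformly at random in the slots. This is the same as taking $dn$ independent copies of $(y_1,y_1')$ and conditioning on their empirical distribution being equal to their law. That event has probability at least $(dn+1)^{-4}$ by the method of types~\cite[Theorem~11.1.4]{CT}.

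\subsection{Proof of Lemma~\ref{lem:sqrt}}
By the definition of the planted model, \eqref{eq:tilt}, Lemma~\ref{lem:first} and~\eqref{eq:pair}, the expectation in question is at most
\[
O(n^4)\Big(\E_\alpha\Big[\lambda^{\gamma(y,y')}\sqrt{\chi(y)\chi(y')}\Big]\Big)^m.
\]
Note that $\chi=(1+o_k(1))\psi$, and that $e^{-\beta}=o_k(1)$ under~\eqref{eq:range}. The probability that exactly one of $y,y'$ is all-false equals $2^{1-k}(1-(1-\alpha)^k)=(2+o_k(1))k\alpha2^{-k}$, because $\alpha\le k^{-2}$. As $\E_\alpha\chi(y)=\E_\alpha\chi(y')=1$, we obtain
\[
\E_\alpha\sqrt{\chi(y)\chi(y')}=1-\tfrac12\E_\alpha\Big[\big(\sqrt{\chi(y)}-\sqrt{\chi(y')}\big)^2\Big]\le1-(1-o_k(1))k\alpha2^{-k}.
\]
For $i\ge2$ we have $\gamma(y,y')=i-1$ only if exactly $i$ entries are flipped and all others are false. Since $\chi\le2$ and $\alpha\lambda=k^{-2}$, the factor $\lambda^{\gamma(y,y')}$ therefore adds at most
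\[
2\sum_{i\ge2}\binom ki\alpha^i2^{i-k}\lambda^{i-1}\le2^{1-k}k^2\alpha\sum_{i\ge2}\frac{(2/k)^i}{i!}\le8\alpha2^{-k}.
\]
The total is at most $1-\frac23k\alpha2^{-k}$. The lemma follows because $m\ge2^{k-1}n$.\qed

\subsection{Proof of Lemma~\ref{lem:far}}
Let $r=1-2\alpha$ and $g(r)=\E_\alpha[\chi(y)\chi(y')]$. By~\eqref{eq:tilt}, Lemma~\ref{lem:first} and~\eqref{eq:pair}, the assignments at distance $\alpha n$ from $\hS$ contribute to $\E[Z_\hPHI]$ at most
\[
O(n^4)e^{n\cF}2^{-n}\binom n{\alpha n}g(r)^m\le O(n^4)\exp\Big(n\Big[\cF-\ln2+H(\alpha)+\frac dk(g(r)-1)\Big]\Big).
\]
Since $\E_\alpha[y_jy'_j]=r$, the second formula for $\chi$ in~\eqref{eq:chi} gives
\[
(1-\theta)^2g(r)=(1+\theta^2r)^k-2\theta(1+\theta r)^k+\theta^2(1+r)^k.
\]
Thus $g(0)=1$ and $g'(0)=0$. The sum of the first two terms on the right is concave on $[-1,1]$, because $\theta<2^{1-k}$. It follows that
\[
\frac dk(g(r)-1)\le\kappa2^{-k}\big((1+r)^k-1-kr\big)\qquad\text{for every }\kappa\ge\frac{d\,2^k\theta^2}{k(1-\theta)^2}=\frac{c^2d}{k2^k}\big(1+O_k(k2^{-k})\big).
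\]
We may always take $\kappa=\ln2+k^22^{-k}$. If $d\le k2^k\ln2-k^5$, or if $\beta\le\beta_-$ and hence $c\le1-k^{10}2^{-k}$, then we take $\kappa=\ln2-k^22^{-k}$ instead. It suffices to show that
\begin{equation}\label{eq:goal}
H(\alpha)+\kappa2^{-k}\big((1+r)^k-1-kr\big)\le\ln2
\end{equation}
holds for $\alpha\ge k^{-3}$ with either value of $\kappa$, and for $\alpha<k^{-3}$ with the smaller one. For $\alpha\le1/2$ the second summand is at most $\kappa(1-\alpha)^k\le\kappa e^{-k\alpha}$.

\begin{description}
\item[Case 1: $\alpha\ge1/4$] Here $r\le1/2$. By Taylor's theorem the second summand is at most $k^2(3/4)^kr^2\le r^2/2$, and $r^2/2\le\ln2-H(\alpha)$ by Pinsker's inequality.
\item[Case 2: $2/k\le\alpha<1/4$] The left side of~\eqref{eq:goal} is at most $H(1/4)+\kappa e^{-2}<0.66<\ln2$.
\item[Case 3: $k^{-3}\le\alpha<2/k$] We have $H(\alpha)\le\alpha(1+3\ln k)$ and $e^{-k\alpha}\le1-0.4k\alpha$. So the left side is at most $\kappa-k\alpha/4\le\kappa-k^{-2}/4<\ln2$.
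\item[Case 4: $\alpha<k^{-3}$] Now $\kappa=\ln2-k^22^{-k}$. With $z=k\ln2-1$ we have $\kappa e^{-k\alpha}\le\kappa-z\alpha$ and $H(\alpha)-z\alpha\le\ln(1+e^{-z})\le e2^{-k}$. So the left side is at most $\kappa+e2^{-k}<\ln2$.
\end{description}
Summing over the at most $n+1$ values of $\alpha$ completes the proof.\qed

\end{document}
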